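# Spurious Groups in the Group Network Hawkes Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much log-likelihood the group network Hawkes process gains when it is fitted with too many groups. We consider a correctly specified model of fixed dimension, with separated groups and truncated exponential triggering functions. The $m$ nodes are observed for a time $T=e^{o(m)}$ that exceeds the fourth power of the maximal out-degree by a polylogarithmic factor. On every network, the gain per node is asymptotically the ground-state energy of a Gaussian spin glass, and is bounded away from zero and infinity. The criterion for the number of groups therefore has a sharp minimal penalty of order $1/T$, whereas the existing theory needs more than $T^{-1/2}$.

The constant depends on the network. Let $p_1$ be the largest group proportion. One extra group gains at most $p_1/\pi$ if a vanishing fraction of the nodes have followers. It gains exactly $p_1P_*^2$ on disjoint unions of large cliques of equal size and asymptotically equal composition, where $P_*\approx0.763$ is the Parisi constant. For homogeneous data on strong regular expanders of growing degree, the gain is close to $P_*^2$ when the triggering range is short.

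## 1. INTRODUCTION

Latent groups make it possible to fit point process models to thousands of interacting individuals. In the group network Hawkes process (GNHP) of Fang et al. (2024), every node of a known network has an unobserved label, and the labels are estimated jointly with the parameters by maximum likelihood. Their analysis of 2,038 Sina Weibo users finds four groups and interprets the influence of each on the others. Such an interpretation rests on the number of groups, which is chosen by a likelihood information criterion (LIC) with penalty $\lambda_{mT}$ per group.

The penalty must exceed what a superfluous group can gain by fitting noise, and this quantity appears not to have been determined. A special feature of the GNHP makes it interesting. A label governs both the behavior of a node and its effect on its followers. A spurious group can therefore fit noise on the nodes, as in $K$-means clustering, or noise on the edges. In the second case the best label of a node depends on the labels of its neighbors, and the likelihood becomes a spin glass.

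In this work we determine the gain, for a correctly specified model of fixed dimension with separated groups and a sufficiently long window (Assumptions 1–3).

* On every network, $\lambda_{mT}=1/T$ selects the true number of groups. Consistency is lost at a sharp deterministic threshold of the same order (Theorems 1 and 2).
* If only $o(m)$ nodes have followers, one extra group gains at most $1/\pi\approx0.318$ per member of the largest true group. On unions of large cliques of equal size and asymptotically equal composition it gains $P_*^2\approx0.582$, the square of the Sherrington–Kirkpatrick (SK) ground-state energy. With one true group, the same constant holds on strong regular expanders of growing degree, up to an explicit error that is small for a short triggering range (Theorem 3).
* On these unions of cliques, the estimator cuts a largest true group into two equal factions and gives them different interaction coefficients. If the second largest group is at most two thirds the size of the largest, the minimal penalty is exactly $p_1P_*^2/T$ (Theorem 4).

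Section 2 describes the model and related work. Section 3 defines the estimator and its Gaussian counterpart. The results are stated in Section 4 and discussed in Section 5. All proofs are in the Supplementary Material that follows.

## 2. GROUP NETWORK HAWKES PROCESS

### 2.1 The Model

Let $a_{ij}=1$ if node $i$ follows node $j\ne i$, and $a_{ij}=0$ otherwise. We assume $d_i=\sum_ja_{ij}\ge1$ and put $d=\max_id_i$ and $W=(w_{ij})=(a_{ij}/d_i)$. The counting processes $N_1,\dots,N_m$ start empty and are observed on $[0,T]$. For a function $k$ on $[0,b]$, extended by zero, write
$$X_j(k,t)=\int_{[t-b,t)}k(t-s)\,dN_j(s),\qquad f_\gamma(t)=\frac{\gamma e^{-\gamma t}}{1-e^{-\gamma b}}\,I(0\le t\le b).$$
Given labels $g_1,\dots,g_m\in[G]$, node $i$ has conditional intensity
$$\lambda_i^\psi(t)=\mu_{g_i}(t)+\beta_{g_i}X_i(f_{\eta_{g_i}},t)+\sum_jw_{ij}\phi_{g_ig_j}X_j(f_{\gamma_{g_i}},t).$$
The backgrounds lie in the span $\mathcal S$ of finitely many periodic B-splines. For a constant $R_0$, we restrict $\mu_a(t),\eta_a,\gamma_a$ to $[R_0^{-1},R_0]$ and $\beta_a,\phi_{aa'}$ to $[0,R_0]$. We collect these parameters in $\theta$, and let $\Psi_G$ be the set of all $\psi=(\theta,g_1,\dots,g_m)$.

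**Notations.** A superscript $0$ marks true values, $G_0$ is the true number of groups, and $dM_i=dN_i-\lambda_i^0dt$. Put $L=\log(mT)$. Positive constants $c,C$ do not depend on $m$, $T$ or the network. We write $\widetilde O(x)$ for a quantity bounded by $CL^\ell x$ with an absolute exponent $\ell$.

### 2.2 Comparisons with Existing Literature

The closest result is Theorem 3 of Fang et al. (2024). It requires $\lambda_{mT}$ to dominate $(\bar d/T)^{1/2}$ times logarithmic factors, where $\bar d$ is the mean degree. It allows $b$ and $\dim\mathcal S$ to grow, which we do not. It also assumes a curvature bound on the likelihood, whereas we prove the bound that we need. Sufficient penalties for grouped panels and network autoregressions are given by Su et al. (2016) and Zhu et al. (2022), and Nishi (2025) shows how large penalties miss small groups. For independent observations, the gain from a spurious split is a classical quantization constant (Hartigan, 1978).

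A second line of work concerns stochastic block models, in which the graph itself is the data. Hu et al. (2020) penalize the profile likelihood by a multiple of $m\log G$, and our Theorem 1 uses the same kind of count of labelings. Cerqueira et al. (2026) show that a logarithmic penalty suffices when the labels are summed out. Neither paper gives the exact gain from optimizing the labels.

The Parisi constant governs extremal cuts of random graphs (Dembo et al., 2017). Unbalanced cuts were treated by Jagannath and Sen (2017), and Chen et al. (2020) predicted that balanced cuts have the largest relative deviations. We need an inequality of this kind that also allows a random field, and we prove it as Lemma 5.

## 3. MODEL ESTIMATION

### 3.1 Maximum Likelihood and Selection of Number of Groups

Put $h_i^\psi=\lambda_i^\psi/\lambda_i^0-1$. The log-likelihood ratio and its maximum per node are
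$$\mathcal L(\psi)=\sum_i\Big\{\int_0^T\log(1+h_i^\psi)\,dN_i-\int_0^Th_i^\psi\lambda_i^0\,dt\Big\},\qquad\Delta_G=\frac1m\sup_{\Psi_G}\mathcal L .$$
The LIC is the maximized log-likelihood divided by $mT$, minus $\lambda_{mT}G$. For a fixed $G_{\max}>G_0$ and $\lambda_{mT}\ge0$, it selects
$$\widehat G\in\arg\max_{G\le G_{\max}}\{\Delta_G-T\lambda_{mT}G\}.$$

### 3.2 A Gaussian Counterpart

Let $K(\psi)=-E\mathcal L(\psi)$, and let $Z$ be the centered Gaussian field with covariance
$$EZ(\psi)Z(\psi')=\sum_i\int_0^TE\big[h_i^\psi h_i^{\psi'}\lambda_i^0\big]dt .$$
For fixed $\theta$, $Z$ is a sum of terms that each involve one label or two adjacent labels. It is thus a spin glass on the network. We define its ground-state energy by
$$\kappa_G=\frac1mE\sup_{\Psi_G}(Z-K).$$

The SK model is the centered Gaussian field $H$ on $\{\pm1\}^n$ with covariance $\langle\sigma,\sigma'\rangle^2/(2n)$. The Parisi constant is $P_*=\lim n^{-1}E\max H$.

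## 4. THEORETICAL PROPERTIES

### 4.1 Technical Assumptions

**Assumption 1.** For all $i$, $\beta^0_{g_i^0}+\sum_jw_{ij}\phi^0_{g_i^0g_j^0}\le c_B$, where $c_B<1$ is a constant.

**Assumption 2.** The quantities $G_0,b,\mathcal S,R_0,\theta^0$ are fixed, and $\theta^0$ is an interior point. The vectors $(\mu_g^0,\beta_g^0,\eta_g^0,\gamma_g^0)$ are distinct. The group proportions converge to $p_1\ge\dots\ge p_{G_0}>0$.

**Assumption 3.** We have $m\to\infty$, $\log T=o(m)$, and either (a) $T\ge d^2L^{\ell_0}$ or (b) $T\ge d^4L^{\ell_0}$. Here $\ell_0$ is a sufficiently large absolute constant.

The stability and separation conditions are those of Fang et al. (2024). The number of followers of a node is unrestricted.

### 4.2 Likelihood Gain on an Arbitrary Network

For $G\ge G_0$, let $H_G$ be the maximum of $\sum_gp_g\log k_g$ over positive integers $k_g$ with sum $G$. Then $H_G\le(G-G_0)p_1\log2$.

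**Theorem 1.** *Suppose Assumptions 1, 2 and 3(a) hold.*

(a) *For fixed $G\ge G_0$, $0\le\Delta_G\le H_G+o_p(1)$.*

(b) *If $\lambda_{mT}\le1/(dL^{\ell_0})$, then $P(\widehat G<G_0)\to0$. If also $\liminf T\lambda_{mT}>p_1\log2$, then $P(\widehat G=G_0)\to1$.*

See Section A for the proof.

In particular $\lambda_{mT}=1/T$, which charges each group one unit of log-likelihood per node, is consistent without tuning. Also $\Delta_{G_0}=o_p(1)$, so $\Delta_G$ measures the gain from the extra groups.

**Theorem 2.** *Suppose Assumptions 1, 2 and 3(b) hold.*

(a) *For fixed $G>G_0$, $\Delta_G=\kappa_G+o_p(1)$, and $c\le\kappa_G\le H_G+o(1)$ for large $m$.*

(b) *Let $c^*=\max_{G_0<G\le G_{\max}}\kappa_G/(G-G_0)$ and $\lambda_{mT}\le1/(dL^{\ell_0})$. If $\liminf(T\lambda_{mT}-c^*)>0$, then $P(\widehat G=G_0)\to1$. If $\limsup(T\lambda_{mT}-c^*)<0$, then $P(\widehat G>G_0)\to1$.*

See Section B for the proof.

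A BIC that counts only the continuous parameters charges $O(L)=o(m)$ per group. By part (a), it overfits on every network.

### 4.3 Exact Constants When $G=G_0+1$

We consider three types of networks.

* **Circle networks.** The nodes form disjoint circles of a common size $n\to\infty$, with $n=m$ allowed. Each node follows exactly the other members of its circle. The group proportions within the circles converge uniformly to $(p_g)$.
* **Broadcast networks.** The set $\mathcal F$ of nodes that have a follower has size $o(m)$.
* **Regular expanders.** All in-degrees and out-degrees equal $d$, where $d\to\infty$ and $d=o(m)$. Moreover $\|W-\Pi\|_{\rm op}\le C_0d^{-1/2}$ for a constant $C_0$, where $\Pi=\mathbf 1\mathbf 1^\top/m$. Non-bipartite Ramanujan graphs have $C_0=2$.

**Theorem 3.** *Suppose Assumptions 1, 2 and 3(b) hold.*

(a) *On circle networks, $\Delta_{G_0+1}\to p_1P_*^2$ in probability.*

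(b) *On broadcast networks, $\Delta_{G_0+1}\le p_1/\pi+o_p(1)$. Equality holds if all nodes outside $\mathcal F$ follow the same set of nodes.*

(c) *On regular expanders with $G_0=1$, $|\Delta_2-P_*^2|\le4\varrho+o_p(1)$, where*
$$\varrho=2C_0\bar\Lambda\Big(\frac b{\min_t\mu^0(t)}\Big)^{1/2},\qquad\bar\Lambda=\frac{\max_t\mu^0(t)}{1-\beta^0-\phi^0}.$$

See Sections C and D for the proof.

The limit in (a) does not depend on the backgrounds, the triggering rates or the strength of the excitation. It is about $1.83$ times the limit in (b). The error in (c) is small when reactions are fast compared with the time between a node's events.

**Theorem 4.** *Suppose Assumptions 1, 2 and 3(b) hold on circle networks.*

(a) *If $G_0=1$ or $p_2\le\frac23p_1$, then $c^*\to p_1P_*^2$. In general, all limit points of $c^*$ lie in $[p_1P_*^2,\,p_1\log2]$.*

(b) *Fit $G_0+1$ groups and fix $\epsilon>0$. With probability tending to one, there are a true group $g$ with $p_g=p_1$ and labels $a\ne a'$, each given to at least a fraction $\frac12-\epsilon$ of group $g$, such that*
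$$|\widehat\phi_{aa}-\widehat\phi_{aa'}|+|\widehat\phi_{a'a}-\widehat\phi_{a'a'}|\ge c\sqrt{n/T}.\tag{1}$$

See Section D for the proof.

All four coefficients in (1) estimate the same number $\phi^0_{gg}$. The fit thus reports two factions of equal size and unequal influence inside a homogeneous population.

## 5. DISCUSSION

Under our assumptions, a spurious group is worth a constant amount of log-likelihood per node, and the network determines the constant. The results concern the global maximizer of the likelihood. An EM algorithm may stop at a smaller gain.

Three questions remain open. The first is the exact constant on expanders when $\varrho$ is not small. The second is whether the condition on $p_2$ in Theorem 4(a) can be removed, which leads to a spin glass with several species. The third is the behavior of the gain when $T$ is comparable with $d$.

## SUPPLEMENTARY MATERIAL

### A. Proof of Theorem 1

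#### A.1 Branching estimates

Let $\varphi_{jl}$ be the true kernel by which node $l$ excites node $j$. Then $\sum_l\varphi_{jl}\le C$ and $\sum_l\int\varphi_{jl}\le c_B$. We use the branching representation of Hawkes and Oakes (1974), with a truncation in the spirit of Reynaud-Bouret and Roy (2007). Put $U=2+\max_j\sup_{t\le T}N_j[t-b-1,t]$.

**Lemma 1.** (a) *For some $\epsilon>0$, $Ee^{\epsilon N_j(I)}\le C$ for all $j$ and all intervals $I$ of length $b+2$. Hence $\|U\|_q=O(L)$ for each $q$.*

(b) *There is an event $\mathcal E\subset\{U\le CL\}$ with $P(\mathcal E^c)\le(mT)^{-20}$ and the following property. Let $Y=\sum_{k\le\lceil T\rceil}Y_k$, where $Y_k$ is determined by the events in $[k-1-b,k]\cap[0,T]$ and $|Y_k|\le CU^5$. Then, for $x\ge1$,*
$$P\big(\mathcal E,\ |Y-EY|>\widetilde O(\sqrt{Tx})\big)\le2e^{-x}.$$

*Proof.* (a) Consider the number of events at $j$ in $I$ among the first $r$ generations of a family rooted at node $l$ and time $s$. Let $u^r_l(s)$ be its log moment generating function at $\epsilon$. Then $u^0=0$ and
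$$u_l^{r+1}(s)=\epsilon I(l=j,s\in I)+\sum_k\int\varphi_{kl}(t-s)\big(e^{u_k^r(t)}-1\big)dt .$$
Choose $\eta>0$ with $c'=c_B(e^\eta-1)/\eta<1$, and write $\|u\|_1=\sum_l\int u_l$. If $\|u^r\|_\infty\le\eta$, then
$$\|u^{r+1}\|_1\le\epsilon|I|+c'\|u^r\|_1,\qquad\|u^{r+1}\|_\infty\le\epsilon+C\|u^r\|_1.$$
For small $\epsilon$, induction bounds both norms by $C\epsilon\le\eta$. Thus $\log Ee^{\epsilon N_j(I)}\le R_0\sum_l\int(e^{u_l^\infty}-1)\le C$.

(b) Generation $r$ has mean intensity at most $R_0c_B^r$ at each node. Let $\mathcal E$ be the event that $U\le CL$ and that no event in $[0,T]$ has generation above $CL$, with $C$ large. Compute $Y_k'$ from the first $CL$ generations only, and clip it at the bound that $|Y_k|$ satisfies on $\mathcal E$. Then $Y=Y'$ on $\mathcal E$, and $EY-EY'=o(1)$. Families are independent, so the $Y_k'$ are $O(L)$-dependent. Hoeffding's inequality for such sequences gives the claim. ∎

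#### A.2 Local coordinates

Let $J_i$ consist of $i$ and the nodes it follows. Put $\bar w_{ii}=1$, and $\bar w_{ij}=w_{ij}$ for $j\ne i$. For $k\in H^1[0,b]$ let $\|k\|^2=k(b)^2+\int_0^bk'^2$, and fix a Euclidean norm on $\mathcal S$. For $v=(\nu,(k_j)_{j\in J_i})$ in $\mathbb H_i=\mathcal S\times H^1[0,b]^{J_i}$, define
$$\delta_i^v(t)=\nu(t)+\sum_j\bar w_{ij}X_j(k_j,t),\qquad|v|=\|\nu\|+\sum_j\bar w_{ij}\|k_j\|,\qquad\|v\|^2=\|\nu\|^2+\sum_j\bar w_{ij}\|k_j\|^2 .$$
Then $|v|^2/3\le\|v\|^2\le d|v|^2$ and $|\delta_i^v|\le CU|v|$.

Subtracting the true backgrounds and kernels from those of $\psi$ gives $v_i=v_i(\psi)$ with $\lambda_i^\psi-\lambda_i^0=\delta_i^{v_i}$. With $h=\delta_i^v/\lambda_i^0$, set
$$S_i(v)=\int h\,dM_i,\qquad Q_i(v)=E\int h^2\lambda_i^0dt,\qquad D_i=\int\{h-\log(1+h)\}dN_i,\qquad K_i=ED_i,$$
where the last two are defined at $v=v_i(\psi)$. Then
$$\mathcal L=\sum_i(S_i-D_i),\qquad K=\sum_iK_i,\qquad Z=\sum_iZ_i(v_i).$$
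Here the $Z_i$ are independent Gaussian linear functionals on $\mathbb H_i$, with variance $Q_i(\cdot)$ and $E\|Z_i\|^2\le CT$.

The Lipschitz constants of $\mathcal L$, $K$ and $Z$ in $\theta$ have expectation $\widetilde O(mT)$. We may therefore round $\theta$ to a grid of mesh $(mT)^{-2}$, containing the truth when $G\ge G_0$, at a cost that is $o(1)$ in expectation. The grid has $e^{O(L)}=e^{o(m)}$ points, and each $v_i$ then takes at most $e^{CdL}$ values.

**Lemma 2.** *Let each $k_j$, $j\in J$, be a linear combination of two admissible kernels $f_\gamma$. For $t\ge b$,*
$$\operatorname{Var}\sum_{j\in J}X_j(k_j,t)\ge\frac c{|J|}\Big(\sum_{j\in J}\|k_j\|\Big)^2.\tag{2}$$
*Moreover, for every $\psi$,*
$$Q_i(v_i)\ge T|v_i|^2/\widetilde O(d),\qquad K_i\ge Q_i(v_i)/\widetilde O(1).\tag{3}$$

*Proof.* Put $k_l=0$ for $l\notin J$, and solve $r_l=k_l+\sum_jr_j*\varphi_{jl}$ by iteration. Substituting the formula for $\lambda^0_l$ gives
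$$\sum_j\{X_j(k_j,t)-EX_j(k_j,t)\}=\sum_l\int_{[0,t)}r_l(t-s)\,dM_l(s).\tag{4}$$
Choose $\epsilon\le b$ with $\sum_l\int_0^\epsilon\varphi_{jl}\le1/3$ for all $j$, and let $\|\cdot\|_\epsilon$ be the norm of $L^2[0,\epsilon]$. Young's inequality gives $\sum_l\|r_l-k_l\|_\epsilon\le\frac12\sum_l\|k_l\|_\epsilon$. The martingales $M_l$ are orthogonal, so the variance is at least
$$R_0^{-1}\sum_{l\in J}\|r_l\|_\epsilon^2\ge\frac1{4R_0|J|}\Big(\sum_l\|k_l\|_\epsilon\Big)^2 .$$
Each $k_l$ solves $(\partial+\gamma)(\partial+\gamma')k=0$ on $[0,b]$. Compactness in $(\gamma,\gamma')$ and in the normalized initial data gives $\|k_l\|\le C\|k_l\|_\epsilon$. This proves (2).

By (2), $\operatorname{Var}\delta_i^{v_i}(t)\ge c(|v_i|-\|\nu\|)^2/d$ for $t\ge b$. Also $|E\delta_i^{v_i}(t)-\nu(t)|\le C(|v_i|-\|\nu\|)$. Together these give $\int_0^TE(\delta_i^{v_i})^2\ge cT|v_i|^2/d$. Finally, $\lambda_i^0\le CU$ and $c/U\le1+h\le CU$, so
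$$cU^{-2}h^2\le h-\log(1+h)\le CU^2h^2.\tag{5}$$
Restricting the expectations to $\mathcal E$ loses a negligible amount, and (3) follows. ∎

**Lemma 3.** *With probability tending to one, for all $i$ and all $v\in\mathbb H_i$,*
$$|S_i(v)|\le\widetilde O(\sqrt T)|v|,\qquad\Big|\int h^2\lambda_i^0dt-Q_i(v)\Big|+\Big|\int h^2dN_i-Q_i(v)\Big|\le\widetilde O(\sqrt T)|v|^2,$$
*and, for all $\psi$ on the grid, $|D_i-K_i|\le\widetilde O(\sqrt{dT})|v_i|^2$.*

*Proof.* We have
$$X_j(k,t)=k(b)N_j[t-b,t)-\int_0^bk'(y)N_j[t-y,t)\,dy.$$
So $\delta_i^v$ is a signed mixture, of total mass at most $C|v|$, of B-splines and window counts. For such features $F,F'$, it suffices to control the deviations from their means of
$$\int F\,dt,\qquad\int\frac F{\lambda_i^0}dN_i,\qquad\int\frac{FF'}{\lambda_i^0}dt,\qquad\int\frac{FF'}{(\lambda_i^0)^2}dN_i .$$
These are monotone in the window lengths. By Cauchy–Schwarz, their means change by $O(\sqrt T)$ when a length changes by $1/T$. So only polynomially many cases need checking, and Lemma 1(b) applies with $x=CL$. For the last claim, apply it to $D_i/|v_i|^2$ with $x=CdL$, using (5). ∎

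#### A.3 Completion of the proof

Lemmas 2 and 3, with (5) and Assumption 3(a), show that with probability tending to one
$$S_i-D_i\le\widetilde O(\sqrt T)|v_i|-T|v_i|^2/\widetilde O(d)\quad\text{for all }i,\psi.\tag{6}$$

Let $\chi_\theta(a)$ be a true group whose vector $(\mu,\beta,\eta,\gamma)$ is nearest to that of label $a$. Call $i$ *mislabelled* if $\chi_\theta(g_i)\ne g_i^0$. The true vectors are distinct, and all true $\beta$ and $\phi$ are positive. By compactness, a mislabelled node therefore has $|v_i|\ge c$. By (6), it contributes at most $-T/\widetilde O(d)$ to $\mathcal L$, while any node contributes at most $\widetilde O(d)$.

If $G<G_0$, a whole true group is mislabelled, so $\Delta_G\le-T/\widetilde O(d)$. Since $\Delta_{G_0}\ge0$, this proves the first claim of (b).

If $G\ge G_0$ and $\mathcal L(\psi)\ge0$, at most $m\widetilde O(d^2/T)=o(m)$ nodes are mislabelled. In particular, $\chi_\theta$ is onto. At most $\exp\{mH_G+o(m)\}$ grid points have so few mislabelled nodes. Each satisfies $P(\mathcal L(\psi)>x)\le e^{-x}$, because the likelihood ratio is a nonnegative local martingale started at one. A union bound proves (a), and the rest of (b) follows. ∎

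### B. Proof of Theorem 2

Assume 3(b) from now on. Put $\rho=dL^{\ell_1}/\sqrt T$, where $\ell_1$ is a large absolute constant chosen before $\ell_0$. Call $i$ *near* if $|v_i|\le\rho$, and *remote* otherwise. Near nodes are not mislabelled, and they have $h=o(1)$ on $\mathcal E$. With (3), this gives, uniformly,
$$K_i=(\tfrac12+o(1))Q_i\ \text{ for near }i,\qquad K_i\ge dL^{\ell_1}\ \text{ for remote }i.\tag{7}$$
Let $\bar v_i=v_iI(i\text{ is near})$, $\bar S=\sum_iS_i(\bar v_i)$ and $\bar Z=\sum_iZ_i(\bar v_i)$.

**Proposition 1.** *Let $\Psi'\subset\Psi_G$ be deterministic and contain the truth. Round it to the grid, and let $\Psi''$ be the part with $K\le C_1m$, where $C_1$ is a large constant. Partition $\Psi''$ into $e^{o(m)}$ cells. Then*
$$\sup_{\Psi'}\mathcal L=E\sup_{\Psi'}(Z-K)+o_p(m),\qquad E\sup_{\Psi'}(Z-K)=\max_{\rm cells}E\max_{\rm cell}(\bar Z-K)+o(m).$$

*Proof. Step 1: localization.* By Lemma 3 and (3), with probability tending to one, $D_i=(1+o(1))K_i$ for all nodes and $S_i=o(K_i)$ for remote nodes. Outside an event of probability $(mT)^{-20}$, a union bound gives $|Z_i(v_i)|\le C(dLQ_i)^{1/2}$, which is also $o(K_i)$ for remote nodes. Thus, uniformly on the grid,
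$$\mathcal L=\bar S-(1+o(1))K,\qquad Z-K=\bar Z-(1+o(1))K .$$

By (7), $\operatorname{Var}\bar Z\le3K$. On $\mathcal E$ and the event of Lemma 3, the martingale $\bar S$ has integrands $o(1)$ and predictable variation at most $4K$. By the Gaussian tail bound and Freedman's inequality, each of $\bar Z$ and $\bar S$ exceeds $K/2$ on these events with probability at most $e^{-cK}$. There are $e^{O(m)}$ grid points. For large $C_1$, both suprema are therefore attained in $\Psi''$ with probability tending to one.

For the Gaussian field, the exceptional event has probability $O((mT)^{-20})$, so it does not affect the expectation. On $\Psi''$ the variance of $\bar Z$ is $O(m)$. Gaussian concentration gives the second identity and shows that $\max_{\Psi''}(\bar Z-K)$ is within $o_p(m)$ of its mean. It remains to compare $\bar S$ with $\bar Z$ on $\Psi''$.

*Step 2: the brackets.* View $\bar S_t$, the integral up to time $t$, as a martingale in $\mathbb R^{\Psi''}$. It jumps by a predictable vector $\mathbf h_i(t)$ at the events of node $i$, and its bracket is $V_t=\sum_i\int_0^t\mathbf h_i\mathbf h_i^\top\lambda_i^0ds$. Let $\Sigma$ be the covariance matrix of $\bar Z$, and put
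$$\Gamma_{\psi\psi'}=L^\ell\sqrt T\sum_i\langle\bar v_i(\psi),\bar v_i(\psi')\rangle$$
with a large absolute $\ell$. Apply Lemma 3 to linear combinations of the $\bar v_i(\psi)$. With probability tending to one, $\Sigma-\Gamma\preceq V_T\preceq\Sigma+\Gamma$. By (3),
$$\sum_i|v_i|^2\le\widetilde O(dm/T)\ \text{ on }\Psi'',\qquad\text{so}\qquad\Gamma_{\psi\psi}\le m\widetilde O(d^2/\sqrt T)=o(m).\tag{8}$$
Let $\tau\le T$ be the first time that $V_t\preceq\Sigma+\Gamma$ fails or a window count exceeds its bound on $\mathcal E$. Then $P(\tau=T)\to1$. By continuity, $V_\tau\preceq\Sigma+\Gamma$.

*Step 3: interpolation.* We use a continuous-time form of Lindeberg's method for soft maxima (cf. Chatterjee, 2006). Fix $s\ge1$ and a function $\Upsilon$ with three bounded derivatives. For a standard Gaussian vector $\mathbf g$, put
$$F(x)=\frac1s\log\sum_{\Psi''}e^{s(x_\psi-K(\psi))},\qquad J(x,V)=E\,\Upsilon\Big(\frac1mF\big(x+(\Sigma+\Gamma-V)^{1/2}\mathbf g\big)\Big).$$
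Since $\partial_VJ=-\frac12\nabla_x^2J$, the second-order terms cancel in Itô's formula for $J(\bar S_t,V_t)$. The remaining drift is a sum over $i$ of $\lambda_i^0$ times a third-order Taylor remainder in the direction $\mathbf h_i$.

The third derivative of $\Upsilon(F/m)$ in that direction is at most $C_sm^{-1}\langle|\mathbf h_i|^3\rangle$, where $\langle\cdot\rangle$ averages over $\psi$ with the weights $\nabla F$. As $\|\mathbf h_i\|_\infty=o(1)$, these weights change by a bounded factor along the jump. We may therefore use the same weights for every $i$. By (8),
$$|EJ(\bar S_\tau,V_\tau)-J(0,0)|\le\frac{C_s}mE\int_0^\tau\max_\psi\sum_i\lambda_i^0|\mathbf h_{i,\psi}|^3dt\le\widetilde O(\rho d)=o(1).$$

The quantity $J(0,0)$ evaluates $F$ at $\bar Z$ plus Gaussian noise of covariance $\Gamma$. With probability tending to one, $J(\bar S_\tau,V_\tau)$ evaluates it at $\bar S$ plus Gaussian noise of covariance at most $2\Gamma$. By (8), both noises have maximum norm $o_p(m)$. Also, $F$ is within $Cm/s$ of the hard maximum.

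Take for $\Upsilon$ a narrow smooth bump centered at $m^{-1}E\max_{\Psi''}(\bar Z-K)$, and take $s$ large. It follows that $m^{-1}\max_{\Psi''}(\bar S-K)$ concentrates at this value. ∎

Taking $\Psi'=\Psi_G$ gives $\Delta_G=\kappa_G+o_p(1)$. Theorem 1 then gives the upper bound on $\kappa_G$.

For the lower bound, give group 1 two labels with backgrounds $(1\pm\epsilon/\sqrt T)\mu_1^0$, and keep all other parameters at their true values. By Jensen's inequality, $c\epsilon^2\le Q_i\le C\epsilon^2$ in group 1. The labels can be optimized separately, so
$$m\kappa_G\ge\sum_{i:\,g_i^0=1}\Big\{\sqrt{2Q_i/\pi}-(\tfrac12+o(1))Q_i\Big\}.\tag{9}$$
For small $\epsilon$ this is at least $cm$, which proves (a). Part (b) follows from (a) and Theorem 1. ∎

### C. An Extremal Property of the SK Model

Let $B$ be a Brownian motion and $\zeta\ge0$ a nondecreasing step function on $[0,1]$. On an interval $[s,t]$ where $\zeta$ is constant, put
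$$\mathcal T^\zeta_{s,t}h(y)=\zeta^{-1}\log E\exp\{\zeta h(y+B_{t-s})\},$$
read as an expectation if $\zeta=0$. Extend to other intervals by composition. This operator is monotone in $h$ and in $\zeta$. We use four known results.

* The Parisi formula (Auffinger and Chen, 2017): $P_*=\inf_\zeta\mathcal P(\zeta)$, where $\mathcal P(\zeta)=\mathcal T^\zeta_{0,1}|\cdot|(0)-\frac12\int_0^1t\zeta(t)dt$.
* The control representation (Auffinger and Chen, 2015): for convex 1-Lipschitz $h$, with a supremum over adapted processes $|\vartheta|\le1$,
$$\mathcal T^\zeta_{0,t}h(y)=\sup_\vartheta E\Big[h\Big(y+B_t+\int_0^t\zeta\vartheta\Big)-\frac12\int_0^t\zeta\vartheta^2\Big].\tag{10}$$
* Restricting the SK model to $|\sum_i\sigma_i|\le1$ does not change $P_*$ (Dembo et al., 2017).
* If the covariances of two centered Gaussian vectors of length $M$ differ entrywise by at most $\epsilon$, their expected maxima differ by at most $2\sqrt{\epsilon\log M}$ (Chatterjee, 2005).

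The next bound makes our numerical comparisons rigorous. Martingale lower bounds of this form appear in El Alaoui et al. (2021), and the test martingale is a time change of the Krivine diffusion of Eldan and Naor (2019).

**Lemma 4.** $P_*\ge\int_0^1\sqrt{\cos(\pi t/2)}\,dt=\Gamma(3/4)/\{\sqrt\pi\,\Gamma(5/4)\}>0.7627$.

*Proof.* Let $B'$ be a Brownian motion and $r(t)=\sin(\pi t/2)$. Put
$$\vartheta_t=E[\operatorname{sgn}B_1'\mid B'_{r(t)}],\qquad B_t=\int_0^tr'(s)^{-1/2}dB'_{r(s)}.$$
Then $B$ is a Brownian motion, and $\vartheta$ is a martingale with $E\vartheta_t^2=\frac2\pi\arcsin r(t)=t$. Its integrand with respect to $B'$ has mean $\sqrt{2/\pi}$. Hence $E\vartheta_1B_1=\int_0^1(2r'/\pi)^{1/2}$, which is the stated integral. Using $|y|\ge\vartheta_1y$ in (10) gives $\mathcal P(\zeta)\ge E\vartheta_1B_1$ for every $\zeta$. ∎

Let $\Omega_x=\{\sigma\in\{\pm1\}^n:\sum_i\sigma_i=xn\}$ and $e(x)=E(|xB_1|/2-3)_+$. For $0<|x|\le1$ we have $0<e(x)<0.01$.

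**Lemma 5.** *Let $Y$ be a centered Gaussian field on $\Omega_x$ with variance $Q$. Suppose $Y$ is a polynomial of degree at most two and its law is invariant under permutations of the coordinates. Then, uniformly as $n\to\infty$,*
$$E\max Y\le\sqrt{2nQ}\,\{P_*-e(x)+o(1)\}.\tag{11}$$
*If $Q_2$ is the variance of the component of $Y$ orthogonal to the affine functions, then also*
$$E\max Y\le\sqrt{2nQ}\,\{0.75+o(1)\}+\sqrt{2nQ_2}.\tag{12}$$

*Proof.* For $|x|>1/2$, the entropy bound gives $\log|\Omega_x|\le0.5624\,n$. Hence $E\max Y\le0.75\sqrt{2nQ}$, and both claims follow by Lemma 4. By symmetry we may now assume $0\le x\le1/2$. Put
$$\bar x=\sqrt{1-x^2},\qquad u=(\sigma-x\mathbf 1)/\bar x,\qquad R=\langle u,u'\rangle/n,\qquad h_x(y)=(|y|-xy)/\bar x.$$
Thus $h_x(y)$ is the larger of the two possible values of $u_iy$.

*Step 1: the covariance.* Polynomials of degree at most two on $\Omega_x$ split into three inequivalent irreducible representations (Delsarte, 1973). Their normalized zonal functions are $1$, $R$ and the second orthogonal polynomial for the law of $R$ between independent uniform points. This law has $ER=0$, $ER^2=1/(n-1)$ and $ER^3=O(n^{-3/2})$, so the last function is $R^2+o(1)$. The covariance of $Y$ is therefore
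$$Q_0+Q_1R+Q_2R^2+o(Q),\qquad Q_k\ge0,\qquad Q_0+Q_1+Q_2=Q.$$
The constant does not affect the expected maximum, and the error changes it by $o(\sqrt{nQ})$.

The linear part has expected maximum at most $\sqrt{nQ_1}\,Eh_x(B_1)\le0.66\sqrt{2nQ}$. The quadratic part has expected maximum at most $\sqrt{2nQ_2}$. This proves (12).

For (11), by scaling and continuity it suffices to treat a field $H$ with covariance $n\xi(R)$, where
$$\xi(R)=\alpha R+(1-2\alpha)R^2/2,\qquad0\le\alpha<1/2.$$

*Step 2: the linear part does not help.* We show that
$$\frac1nE\max H\le P(x):=\inf_{\zeta,y}\Big\{\mathcal T_{0,1}^\zeta h_x(y)-\frac12\int_0^1t\zeta\Big\},\tag{13}$$
by the argument of Guerra (2003) at zero temperature. Put
$$q(s)=\min\Big\{1,\frac{(s-\alpha)_+}{1-2\alpha}\Big\},\qquad\xi^*(s)=\int_0^sq.$$
Then $\xi(R)+\xi^*(s)\ge Rs$ for $R\le1$ and $s\in[\alpha,1]$, with equality at $R=s=1$.

Let $\zeta=\zeta_l$ on $[s_{l-1},s_l)$, where $\alpha=s_0<\dots<s_k=1$. By continuity assume $0<\zeta_1<\dots<\zeta_k$. Take a tree of depth $k$ in which the children of each vertex at depth $l-1$ carry the points of a Poisson process with intensity $\zeta_le^{-\zeta_lz}dz$. For a leaf $\tau$, let $\omega_\tau$ be the sum of the points along its path.

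Let $z_1,\dots,z_n,z_0$ be independent centered Gaussian fields on the leaves. For two leaves that agree exactly to depth $l$, the covariance is $s_l$ for $z_1,\dots,z_n$, and $n\xi^*(s_l)$ for $z_0$. Since $\sum_iu_i=0$, the Sudakov–Fernique inequality gives
$$E\max_{u,\tau}\{H(u)+z_0(\tau)+\omega_\tau\}\le E\max_{u,\tau}\Big\{\sum_iu_i(y+z_i(\tau))+\omega_\tau\Big\}.$$
Bound each summand on the right by $h_x(y+z_i(\tau))$. Adding independent copies of a variable $V$ to the Poisson points at level $l$ shifts their maximum, in law, by $\zeta_l^{-1}\log Ee^{\zeta_lV}$. Apply this level by level on both sides and cancel $E\max\omega_\tau$. We obtain
$$\frac1nE\max H\le E\,\mathcal T^\zeta_{\alpha,1}h_x(y+B_\alpha)-\frac12\int_0^1q\zeta\le\mathcal T^\zeta_{0,1}h_x(y)-\frac12\int_0^1q\zeta .$$
The function $q(s)-s$ is antisymmetric about $1/2$ and nonnegative on $[1/2,1]$. Since $\zeta$ is nondecreasing, $\int q\zeta\ge\int s\zeta$. This proves (13).

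*Step 3: imbalance does not help.* Clearly $P(0)\le P_*$. For $x>0$ we cut the Parisi functional at time $x^2$, an idea related to the band decompositions of Subag (2018). Fix $\zeta$ with $\mathcal P(\zeta)\le1$, and put
$$\Phi=\mathcal T^\zeta_{x^2,1}|\cdot|,\qquad I=\int_{x^2}^1\zeta,\qquad A=\inf_y\{\Phi(y)-xy\}.$$
We have $|y|=\bar xh_x(y)+xy$, so a Gaussian change of mean gives
$$\Phi(y)=xy+\tfrac12x^2I+\mathcal T^\zeta_{x^2,1}(\bar xh_x)(y+xI).$$
Rescale the two time intervals to $[0,1]$, with order parameters $\bar x^2\zeta(x^2+\bar x^2s)$ and $x^2\zeta(x^2s)$. This gives
$$A-\frac12\int_{x^2}^1t\zeta\ge\bar x^2P(x),\qquad\mathcal T^\zeta_{0,x^2}(x|\cdot|)(0)-\frac12\int_0^{x^2}t\zeta\ge x^2P_*.\tag{14}$$

Since $\Phi$ is even, $\Phi(y)\ge A+x|y|$. By (10), $\Phi(y)\ge|y|+I/2$ and $A\le\Phi(0)\le1+I/2$. Hence
$$\Phi(y)\ge A+x|y|+(|y|/2-1)_+ .$$
The control $\vartheta=1$ gives $\mathcal P(\zeta)\ge\frac12\int_0^1(1-t)\zeta$, so $\int_0^{x^2}\zeta\le8/3$. Every control on $[0,x^2]$ thus moves $B_{x^2}$ by at most $8/3$, and (10) yields
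$$\mathcal T^\zeta_{0,x^2}\Phi(0)\ge A+\mathcal T^\zeta_{0,x^2}(x|\cdot|)(0)+e(x).$$
With (14), this gives $\mathcal P(\zeta)\ge x^2P_*+\bar x^2P(x)+e(x)$. Taking the infimum over $\zeta$ shows that $P(x)\le P_*-e(x)$. ∎

### D. Proofs of Theorems 3 and 4

Let $G=G_0+1$. By Theorem 2, it suffices for Theorem 3 to evaluate $\kappa_G$. Upper bounds use the cells of Proposition 1. We repeatedly use
$$\max_{Q\ge0}\{P\sqrt{2nQ}-Q/2\}=nP^2,\qquad\text{attained at }Q=2nP^2.\tag{15}$$

#### D.1 Circle networks

*Upper bound.* A cell fixes $\theta$ and the number of nodes of each true group and each label in each circle. There are $\exp\{O(L+(m/n)\log n)\}=e^{o(m)}$ cells. Each cell is a product over the circles $\mathcal C$. By exchangeability, $K_{\mathcal C}=\sum_{i\in\mathcal C}K_i$ and $Q_{\mathcal C}=\sum_{i\in\mathcal C}Q_i$ are constant on the cell, and so is the presence of a remote node in $\mathcal C$.

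A circle with a remote node has $K_{\mathcal C}\gg n$ by (7). It contributes at most $(6K_{\mathcal C}\,n\log G)^{1/2}-K_{\mathcal C}\le0$.

If some circle has no remote node, then $\chi_\theta$ is onto. Exactly one true group $g$ then has two labels, which we call $\pm$. In every such circle, only the labels of the $n_{\mathcal C}=(p_g+o(1))n$ members of $g$ vary, and they range over a slice $\Omega_{x_{\mathcal C}}$. The field is a polynomial of degree at most two with an invariant law. By (7), (11) and (15), the circle contributes at most
$$n_{\mathcal C}\big[\{P_*-e(x_{\mathcal C})\}^2+o(1)\big].\tag{16}$$
Hence $\kappa_G\le p_1P_*^2+o(1)$.

*A covariance formula.* Fix a kernel $k$. For distinct members $i,j$ of one true group in $\mathcal C$, let $Z_{ij}$ be $Z_i$ evaluated at the vector whose only nonzero entry is $k_j=k$. Let $y,y'$ be vectors indexed by these members, with bounded entries and bounded sums. Exchangeability gives
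$$\operatorname{Cov}\Big(\sum_{i\ne j}y_iy_jZ_{ij},\sum_{i\ne j}y'_iy'_jZ_{ij}\Big)=\frac1{d^2}\sum_iy_iy_i'\Big\{s_{\mathcal C}\sum_{j\ne i}y_jy_j'+s'_{\mathcal C}\sum_{j\ne i}y_j\sum_{l\ne i}y_l'\Big\}=\frac{s_{\mathcal C}\langle y,y'\rangle^2+O(nT\|k\|^2)}{d^2}.\tag{17}$$
Here, for distinct $i,j,l$ and $X_j=X_j(k,t)$,
$$s_{\mathcal C}=\frac12\int_0^TE\frac{(X_j-X_l)^2}{\lambda_i^0}dt,\qquad s'_{\mathcal C}=\int_0^TE\frac{X_jX_l}{\lambda_i^0}dt .$$

*Lower bound.* Split group 1 into labels $a=\pm1$. Put $\phi_{aa'}=\phi_{11}^0+\varepsilon aa'$, and keep all other parameters at their true values. In each circle, use the labelings of group 1 with $\sum_i\sigma_i\in\{0,1\}$. The field is then $\sum_{i\ne j}\sigma_i\sigma_jZ_{ij}$ with $k=\varepsilon f_{\gamma_1^0}$. We have $s_{\mathcal C}\asymp\varepsilon^2T$, by (2), Lemma 1(a) and the inequality
$$E[Y^2/\lambda]\ge(EY^2)^2/E[Y^2\lambda].\tag{18}$$

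The numbers $s_{\mathcal C}$ are asymptotically equal. To see this, match the nodes of two circles so that all but $o(n)$ pairs share their true group. Construct matched processes by thinning the same Poisson measure. Let $D$ be the supremum of $E|\lambda_i^0(t)-\lambda_{i'}^0(t)|$ over $t$ and over the pairs that share their group. Assumption 1 gives $D\le c_BD+o(1)$, so $D=o(1)$. The events of such a pair in a window of length $b$ therefore coincide with probability $1-o(1)$. By Lemma 1(a), $s_{\mathcal C}-s_{\mathcal C'}=o(\varepsilon^2T)$ uniformly.

We can thus choose one $\varepsilon\asymp\sqrt{n/T}$ such that $Q_{\mathcal C}=(2+o(1))n_{\mathcal C}P_*^2$ in all circles. All nodes are near. By (17), each circle carries a multiple of the balanced SK model, up to a covariance error $o(n)$. By (15), it contributes $n_{\mathcal C}(P_*^2+o(1))$. This proves Theorem 3(a).

*Proof of Theorem 4(a).* The general bounds follow from Theorems 2(a) and 3(a). Now assume the stated condition, and add labels one at a time in the definition of $H_G$. The first split of group 1 adds $p_1\log2$. Every other step adds at most $\frac23p_1\log2$, because $\log\frac32<\frac23\log2$. For $k\ge2$, Lemma 4 gives
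$$H_{G_0+k}/k\le\tfrac56p_1\log2<0.578\,p_1<p_1P_*^2 .$$
So the maximum defining $c^*$ is eventually attained at $G_0+1$.

*Proof of Theorem 4(b).* Apply Proposition 1 to the set $\Psi'$ on which the conclusion fails. This set contains the truth. In a cell with $\chi_\theta$ onto, at least one of the following holds.

1. The split group has $p_g<p_1$.
2. A fraction of the circles, bounded below in terms of $\epsilon$, contain a remote node or have $|x_{\mathcal C}|\ge\epsilon$.
3. The left side of (1), for the labels $\pm$, is at most $2c\sqrt{n/T}$. The factor 2 allows for rounding.

In the first two cases, (16) keeps the value of the cell below $mp_1P_*^2$ by a positive multiple of $m$.

In the third case, consider a circle without remote nodes. Its field is an affine function plus $\sum_{i\ne j}(\sigma_i-x_{\mathcal C})(\sigma_j-x_{\mathcal C})Z_{ij}$, with
$$k=\tfrac14\{(\phi_{++}-\phi_{+-})f_{\gamma_+}-(\phi_{-+}-\phi_{--})f_{\gamma_-}\}.$$
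By (17), $Q_2\le Cc^2n$. By (12) and (15), the circle contributes at most $n_{\mathcal C}(0.75^2+Cc+o(1))$. For small $c$, this is below $0.57\,n_{\mathcal C}$, whereas $P_*^2>0.58$.

Hence $\sup_{\Psi'}\mathcal L<\sup_{\Psi_G}\mathcal L$ with probability tending to one. ∎

#### D.2 Broadcast networks

By (7), every point of $\Psi''$ has $o(m)$ remote nodes. Let a cell fix $\theta$, the labels on $\mathcal F$, the set of remote nodes and their labels. There are $e^{o(m)}$ cells, and $\chi_\theta$ is onto in each.

The remaining nodes have no followers, so their labels can be optimized separately. Only nodes of one true group can have two labels that make them near. All other nodes contribute $-K_i\le0$ in expectation.

For a standard Gaussian vector $\mathbf g$ and any vectors $y_\pm$,
$$E\max_\pm\{\langle\mathbf g,y_\pm\rangle-\|y_\pm\|^2/2\}\le1/\pi.$$
Indeed, the best two-point quantizer lowers the mean squared error of $\mathbf g$ by $2/\pi$ (Graf and Luschgy, 2000). By (7), a node with two choices contributes at most $1/\pi+o(1)$. This proves the upper bound.

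If the nodes outside $\mathcal F$ follow the same set, their values of $Q_i$ in (9) coincide. Choosing $\epsilon$ so that this value is $2/\pi$ gives equality. ∎

#### D.3 Regular expanders

If $\varrho>1/5$, the claim follows from $0\le\kappa_2\le\log2+o(1)$ and $P_*^2\le\log2$. So let $\varrho\le1/5$. Constants may now depend on $C_0$.

Write the labels as $\sigma\in\{\pm1\}^m$, and let a cell fix $\theta$ and $x=m^{-1}\sum_i\sigma_i$. By (7), $\operatorname{Var}\bar Z\le(2+o(1))K$, so $Ee^{(1-o(1))(\bar Z-K)}\le1$. A cell with $|x|>1/2$ therefore has value at most $(0.5624+o(1))m<mP_*^2$. Assume $|x|\le1/2$.

*Step 1: the mean.* Let $k_a$ and $k_{aa'}$ be the momentum and network kernels of $\theta$, minus the true ones. The mean intensity $\Lambda(t)\le\bar\Lambda$ is the same at all nodes. Hence $E\delta_i^{v_i}=\alpha_{\sigma_i}+e_i$, where the functions $\alpha_\pm$ depend only on the cell and
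$$e_i=\tfrac12\{(k_{\sigma_i+}-k_{\sigma_i-})*\Lambda\}\,[(W-\Pi)\sigma]_i .$$
We measure errors on the scale
$$\mathcal M=m\max_{a,a'}\Big\{\int_0^T\alpha_a^2dt+T\|k_a\|^2+\frac Td\|k_{aa'}\|^2\Big\}.$$

*Step 2: decoupling.* The resolvent in (4) has the form $\sum_{r\ge0}\mathcal R_r(t)W^r$, with $\mathcal R_r\ge0$ and $\sum_r\int\mathcal R_r\le C$. For $r\ge1$, the rows of $W^r$ have squared norm at most $1/d$. So the network part of $\lambda_i^0$ has variance $O(1/d)$.

Replace this part by its mean, and thin the same Poisson measure that drives $N_i$. This defines independent, identically distributed univariate Hawkes processes $N_i^\circ$. Their intensities satisfy $E|\lambda_i^0-\lambda_i^\circ|=O(d^{-1/2})$. Let $\widetilde X_j$ be $X_j$ computed from $N_j^\circ$ and centered, and put
$$\delta_i^\circ=\alpha_{\sigma_i}+\widetilde X_i(k_{\sigma_i})+\sum_jw_{ij}\widetilde X_j(k_{\sigma_i\sigma_j}).$$
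We claim that, uniformly in $\sigma$,
$$\sum_i\int_0^TE\Big(\frac{\delta_i^{v_i}}{\sqrt{\lambda_i^0}}-\frac{\delta_i^\circ+e_i}{\sqrt{\lambda_i^\circ}}\Big)^2dt=o(\mathcal M).\tag{19}$$
This follows from three replacements.

First, drop the terms with $r\ge1$ from the resolvent. For $r\ge1$, the Frobenius norms satisfy
$$\|W^r\|_F^2\le m/d=o(m),\qquad\|W^{r+1}\|_F\le1+C_0\sqrt m/d=o(\sqrt{m/d}).$$
These bound the momentum and network terms respectively, so the cost is $o(\mathcal M)$.

Second, replace each $M_l$ by the compensated process $M_l^\circ$. The differences are orthogonal martingales with brackets $\int|\lambda_l^0-\lambda_l^\circ|$. The cost is again $o(\mathcal M)$, and the result is $\delta_i^\circ+e_i$.

Third, replace $\lambda_i^0$ by $\lambda_i^\circ$ in the denominator. Cauchy–Schwarz and the fourth-moment bound for independent sums give a cost $o(\mathcal M)$. This proves (19).

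*Step 3: the covariance.* By independence, the Gaussian field associated with $\delta^\circ/\sqrt{\lambda^\circ}$ has covariance
$$\sum_iA(\sigma_i,\sigma_i')+\frac1d\sum_{i,j}w_{ij}\int_0^TE[1/\lambda^\circ]\,E\big[\widetilde X(k_{\sigma_i\sigma_j})\widetilde X(k_{\sigma_i'\sigma_j'})\big]dt,$$
where $A(a,a')=\int E[(\alpha_a+\widetilde X(k_a))(\alpha_{a'}+\widetilde X(k_{a'}))/\lambda^\circ]dt$. Replacing $w_{ij}$ by $1/m$ changes this by $O(\|W-\Pi\|_{\rm op}\mathcal M)=o(\mathcal M)$.

The result is the covariance of a field $Y$ of the type in Lemma 5, with $n=m$. Let $Q^\circ$ be its variance. Each label has frequency at least $1/4$, so (2), applied to $N^\circ$, and (18) give $Q^\circ\asymp\mathcal M$.

Put $V(t)=\max_a\operatorname{Var}\widetilde X(k_{a+}-k_{a-},t)$. The network term alone gives
$$Q^\circ\ge\frac{m(1-x^2)}{16d}\int_0^TE[1/\lambda^\circ]\,V\,dt .$$
The kernel $k=k_{a+}-k_{a-}$ has constant sign. By (4), $\operatorname{Var}\widetilde X(k,t)\ge\min\mu^0\int_0^tk^2$, and therefore $(k*\Lambda)^2\le b\bar\Lambda^2V/\min\mu^0$. Also $\|(W-\Pi)\sigma\|^2\le C_0^2m(1-x^2)/d$. It follows that
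$$\sum_i\int_0^Te_i^2\,E[1/\lambda^\circ]\,dt\le\varrho^2Q^\circ .$$

With (19), this shows that on $\Omega_x$ the standard deviation of $Z$ is within $(\varrho+o(1))\sqrt{Q^\circ}$ of $\sqrt{Q^\circ}$, and that
$$|E\max_{\Omega_x}Z-E\max_{\Omega_x}Y|\le(\varrho+o(1))\sqrt{2mQ^\circ}.\tag{20}$$

*Step 4: conclusion.* In a nonempty cell, (3) gives $\mathcal M=\widetilde O(m)$. Hence $|v_i|=\widetilde O(\sqrt{d/T})\le\rho$ throughout $\Omega_x$. So $\bar Z=Z$ and $K=(\frac12+o(1))\operatorname{Var}Z$ there. Lemma 5 and (20) give
$$\sqrt{\kappa_2}\le\frac{P_*+\varrho}{1-\varrho}+o(1).$$

For the lower bound, take $\phi_{aa'}=\phi^0+\varepsilon aa'$ and $|x|\le1/m$, with all other parameters true. Then $Y$ has covariance $Q^\circ(R^2+o(1))$. Optimizing over $\varepsilon\asymp\sqrt{d/T}$ gives
$$\sqrt{\kappa_2}\ge\frac{P_*-\varrho}{1+\varrho}-o(1).$$
Both $P_*^2$ and $\kappa_2$ are at most $\log2+o(1)$, and $\varrho\le1/5$. The two bounds therefore imply $|\kappa_2-P_*^2|\le4\varrho+o(1)$. ∎
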